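# Maximizing the Estimated Likelihood in Nonparametric Regression: A Sharp Bandwidth Threshold and a Doubling of the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton and Xiao (2001) adapt a regression smoother to an unknown error density by one Newton step, and suggest iterating that step. We ask what happens when the estimated likelihood is actually maximized. The fit is undersmoothed and piecewise constant, with $k$ observations per cell. The error density is smooth, with Fisher information $I$. The criterion is a trimmed smoothed likelihood built from a Gaussian kernel density estimate with bandwidth $b$, and is maximized over a shrinking neighbourhood of a pilot fit. Let $kIb^2\to c<\infty$. The maximizer is asymptotically equivalent to the infeasible local likelihood estimator if $c>1/e$, and is strictly less efficient if $0<c<1/e$. If $kb^2\to0$ more slowly than any power of $k$, its average squared error is asymptotically exactly twice the infeasible one. In contrast, for every $c>0$, any fixed number of updates from an asymptotically linear pilot is efficient.

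*Keywords:* Adaptive Estimation; Gaussian Extremes; Incidental Parameters; Minimum Entropy; Nonparametric Regression; Profile Likelihood.

## 1 Introduction

Most adaptive estimators are built in one step. A pilot fit supplies residuals, the residuals supply an estimate of the error score, and the fit is updated once. It is tempting to regard this as a device for the proofs, and to suppose that a true maximizer of the estimated likelihood would be at least as good. We show that in nonparametric regression this can be false to first order, and we find where it becomes false.

One-step adaptation was established by Stone (1975) for location and by Bickel (1982) for linear regression. Linton and Xiao (2001) extended it to kernel regression, taking the local likelihood estimator of Staniswalis (1989) as the benchmark. Young, Shah and Samworth (2026) remove the independence and symmetry assumptions, using a cross-fitted score. Chen, Wang and Yao (2015) give a local likelihood method based on a kernel estimate of the error density. For parametric regression, Wolsztynski, Thierry and Pronzato (2005) minimize the estimated entropy of the residuals, and Yuan and De Gooijer (2007) maximize a kernel likelihood. Fan, Hu, Wu and Zhou (2016) study the consistency of a nonparametric minimum entropy method. This literature gives sufficient conditions for good behaviour. We know of no result that locates the bandwidth at which joint maximization loses efficiency, or that evaluates the loss.

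Our question comes from the end of Section 2.2 of Linton and Xiao (2001), where they suggest that iterating their update, possibly to convergence, should improve it. Iteration creates a feedback that a single step does not have. A small ripple in the estimated density induces each local fit to move so that its residuals match the ripple. The pooled residuals then contain a larger ripple.

We study this feedback for an undersmoothed piecewise constant fit with $k$ observations per cell and a smooth error density. The criterion is a trimmed smoothed likelihood with a Gaussian kernel of bandwidth $b$, maximized near a pilot fit. The infeasible standard error is $(kI)^{-1/2}$. We take $b$ to be of this order, or smaller by a subpolynomial factor, and prove three things.

* The maximizer is efficient when $b$ is asymptotically more than $e^{-1/2}$ standard errors, and inefficient when it is less.
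* When $b$ is of smaller order than the standard error, the relative efficiency of the maximizer is exactly one half.
* When $b$ is any positive multiple of the standard error, a fixed number of updates from an asymptotically linear pilot is efficient.

The constants $e^{-1/2}$ and one half do not depend on the error density.

Bias in a common parameter caused by many incidental ones has been familiar since Neyman and Scott (1948). In image alignment it is also known that aligning noise to a template reproduces the template; see Balanov, Huleihel and Bendory (2024). Here the template is created by the estimator itself, and it damages the incidental parameters to first order.

Section 2 defines the estimators and Section 3 states the results. All proofs are in the appendix.

We write $\phi$ for the standard normal density, $\phi_b=b^{-1}\phi(\cdot/b)$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. Euler's constant is $\gamma$. For $x\in\mathbb R^N$, $\operatorname{av}x=N^{-1}\sum_i x_i$, and products and powers of vectors are taken coordinatewise.

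## 2 The Model and Estimators

### 2.1 The Model and an Infeasible Estimator

We treat the design as fixed and divide its $n=Nk$ points into $N$ cells of $k$ points each:
$$Y_{ij}=m(X_{ij})+\varepsilon_{ij},\qquad i\le N,\quad j\le k .$$
The errors are i.i.d. with unknown density $f$. Put $\psi=-f'/f$, $I=E\psi(\varepsilon)^2$ and $m_i=k^{-1}\sum_j m(X_{ij})$.

A fit is a vector $\theta\in\mathbb R^N$ with one value per cell. Our benchmark is the usual linear approximation to the local likelihood estimator with known $f$,
$$\bar\theta_i=m_i+\frac1{kI}\sum_j\psi(\varepsilon_{ij}).$$
We measure a fit by
$$\mathcal R(\theta)=\frac{kI}{n}\sum_{i,j}\{\theta_i-m(X_{ij})\}^2,\qquad \mathcal D(\theta)=kI\operatorname{av}(\theta-\bar\theta)^2 .$$
Under the assumptions below, $\mathcal R(\bar\theta)\to_p1$. We call a fit *efficient* if $\mathcal D\to_p0$.

### 2.2 The Feasible Estimators

The kernel density estimate from the residuals of $\theta$ is
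$$\tilde f_\theta(y)=\frac1n\sum_{i,j}\phi_b(y-Y_{ij}+\theta_i).$$
Let $G$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a trimming level $a$, define the convex function $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=G(x/a)/x$. The criterion is
$$\mathcal L(\theta)=\int\Phi(\tilde f_\theta(y))\,dy .$$
Its untrimmed version is
$$\int\tilde f_\theta\log\tilde f_\theta=\max_g\frac1n\sum_{i,j}(\phi_b*\log g)(Y_{ij}-\theta_i),$$
where $g$ ranges over densities. This is the profile of the smoothed likelihood of Eggermont and LaRiccia (1995). Entropy criteria of this kind are also used for joint alignment (Learned-Miller, 2006).

The criterion is unchanged when a constant is added to every $\theta_i$, so we take the overall level from a pilot fit $\tilde\theta$. With $R=\log k$, let
$$\Theta=\{\theta:\ \max_i|\theta_i-\tilde\theta_i|\le R/\sqrt k,\ \ \operatorname{av}\theta=\operatorname{av}\tilde\theta\}.$$
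The *profile estimator* $\hat\theta$ is any measurable maximizer of $\mathcal L$ over $\Theta$.

The *$s$-step estimator* starts from $\theta^{(0)}=\tilde\theta$ and takes
$$\theta^{(s+1)}\in\arg\max_{\theta\in\Theta}\ \sum_{i,j}\big\{\phi_b*\Phi'(\tilde f_{\theta^{(s)}})\big\}(Y_{ij}-\theta_i).\tag{1}$$
The derivative of the function in braces is $\phi_b*\{G(\tilde f/a)\tilde f'/\tilde f\}$. This is the trimmed score of Linton and Xiao, smoothed once more by the kernel. By convexity of $\Phi$, no update decreases $\mathcal L$, and $\hat\theta$ is a fixed point of (1). Monotone algorithms of this type are due to Levine, Hunter and Chauveau (2011).

## 3 Main Results

### 3.1 Assumptions

All limits are taken as $k\to\infty$, and $\eta\in(0,1/4]$ is fixed.

**A1.** The density $f$ has three bounded derivatives, and $I<\infty$.

**A2.** $N\ge k^{1/2+\eta}$ and $\max_{i,j}|m(X_{ij})-m_i|\le k^{-1/2-\eta}$.

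**A3.** $kIb^2\to c\in[0,\infty)$ and $a\to0$. Both $|\log(kb^2)|$ and $|\log a|$ are $o(\log k)$.

**A4.** With probability tending to one, $\max_i\sqrt k|\tilde\theta_i-m_i|\le R/4$. Moreover, $\sqrt k\,N^{-1}\sum_i(\tilde\theta_i-m_i)=O_p(k^{-\eta})$.

**A5.** For some $\chi$ with $E\chi(\varepsilon)=0$ and $E\chi(\varepsilon)^2<\infty$,
$$\frac kN\sum_i\Big\{\tilde\theta_i-m_i-\frac1k\sum_j\chi(\varepsilon_{ij})\Big\}^2\to_p0 .$$

No symmetry is assumed. Assumption A2 is an undersmoothing condition. For Lipschitz $m$ on a regular grid in $[0,1]^d$ and cubical cells of side $h$, it holds for some $\eta$ whenever $nh^{d+2}$ tends to zero polynomially. For example, if $d\le2$ we may take $k\asymp n^{2/5}$ together with the customary density bandwidth $b\asymp n^{-1/5}$.

The cell means, which are Nadaraya–Watson estimates with a uniform kernel, satisfy A5 when the errors have mean zero and finite variance. By Bernstein's inequality they also satisfy A4 if the errors have an exponential moment and $N$ is at most a power of $k$.

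### 3.2 Asymptotic Efficiency

The limit is described by a Gaussian problem that does not involve $f$. Let $W$ be a two-sided Brownian motion. For $z\in L^2(\mathbb R)$ define the smooth stationary process
$$Z_z(s)=\int(z*\phi)(y-s)\,dW(y).$$
For $c>0$, put
$$F(z,c)=E\max_{s\in\mathbb R}\{Z_z(s)-cs^2/2\},\qquad V(c)=\sup_z\{F(z,c)-\|z\|^2/2\}.$$
One may think of $z$ as a ripple in the fitted density. Then $F$ is what a cell gains by aligning with the ripple, and $\|z\|^2/2$ is what the ripple costs.

**PROPOSITION 1.** *The function $V$ is finite, convex and nonincreasing on $(0,\infty)$. Furthermore:*

*(i) $V(c)=0$ for $c\ge1/e$.*

*(ii) $V(c)>0$ and $V'(c+)<0$ for $c<1/e$.*

*(iii) As $c\to0$,*
$$V(c)=\tfrac12\log\tfrac1c-\tfrac12\log\log\tfrac1c+\gamma-\tfrac12\log(2\pi e)+o(1).$$
*For each $\epsilon>0$ and all small $c$, the supremum is attained within $\epsilon$ by a $z$ whose squared norm and support diameter are $O(\log(1/c))$.*

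**THEOREM 1.** *Suppose that A1–A4 hold. Then $\mathcal R(\hat\theta)=1+\mathcal D(\hat\theta)+o_p(1)$, and:*

*(i) If $c>1/e$, then $\mathcal D(\hat\theta)\to_p0$.*

*(ii) If $0<c\le1/e$, then*
$$-2cV'(c+)-o_p(1)\le\mathcal D(\hat\theta)\le-2cV'(c-)+o_p(1).$$
*The constant on the left is strictly positive when $c<1/e$.*

*(iii) If $c=0$, then $\mathcal D(\hat\theta)\to_p1$, and hence $\mathcal R(\hat\theta)\to_p2$.*

**THEOREM 2.** *Suppose that A1–A5 hold and $c>0$. For every fixed $s\ge1$, $\mathcal D(\theta^{(s)})\to_p0$ and $\mathcal R(\theta^{(s)})\to_p1$.*

REMARK 1. By convexity, the two bounds in Theorem 1(ii) coincide for all but countably many $c$. The limiting risk is then $1-2cV'(c)$. By Proposition 1(iii) and convexity, both bounds tend to one as $c\to0$. We do not know whether $V$ is differentiable everywhere, and we do not settle the boundary case $c=1/e$.

REMARK 2. The cell means have $\mathcal R\to_p I\operatorname{Var}\varepsilon$. With normal errors and $c<1/e$, maximization is therefore strictly worse than the pilot it was meant to improve. When $c=0$ this is so whenever $I\operatorname{Var}\varepsilon<2$, as for logistic errors.

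REMARK 3. The following interpretation of the factor two is not used in the proofs. For small $c$, the best ripple gives each cell's likelihood many nearly independent peaks. Their amplitude places them at the critical point of the random energy model of Derrida (1981). The highest peak then behaves like a draw from the cell's posterior distribution, which has twice the squared error of the posterior mean.

REMARK 4. Theorem 1 concerns the global maximizer over $\Theta$. We do not claim that (1), run to convergence from the pilot, reaches this fixed point rather than another. Sliding windows, untrimmed criteria and bandwidths outside A3 are not covered. The results do not conflict with the theorem of Linton and Xiao, which concerns one step and a much larger bandwidth.

## 4 Appendix

The letter $C$ denotes constants that may change from line to line. We write $\tilde O(x)$ for $O(xk^{o(1)})$, and similarly $\tilde O_p$. Thus $R$, $1/a$ and $1/(kb^2)$ are all $\tilde O(1)$.

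### 4.1 Preliminaries

We use Rice's formula for the expected number of upcrossings (Azaïs and Wschebor, 2009, Chapter 3) and four further standard facts. For the first two see Adler and Taylor (2007, Chapter 2). For the third see Leadbetter, Lindgren and Rootzén (1983, Theorem 12.2.9).

* *Sudakov–Fernique.* Let $\xi,\xi'$ be centred Gaussian processes such that each increment of $\xi$ has variance at most that of the corresponding increment of $\xi'$. Then $E\sup(\xi+d)\le E\sup(\xi'+d)$ for any deterministic function $d$.
* *Borell.* If a Gaussian process has variances at most $v$, its supremum deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/(2v)}$.
* *Pickands.* Let $X$ be a centred stationary Gaussian process with unit variance, whose correlation is $1-r^2/2+o(r^2)$ near zero and is less than one for $r\ne0$. Then, for fixed $h$, $P(\max_{[0,h]}X>x)\sim h e^{-x^2/2}/(2\pi)$ as $x\to\infty$.
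* *Sobolev.* On an interval of length at least one, $\sup g^2\le2\int(g^2+g'^2)$.

The spectral measure of $Z_z$ is $\mu(d\omega)=e^{-\omega^2}|\hat z(\omega)|^2d\omega/(2\pi)$. With $\lambda_j=\int\omega^jd\mu$,
$$\|z\|^2=\int e^{\omega^2}d\mu\ge\max(\lambda_0+\lambda_2,\ e\lambda_2).\tag{2}$$
The increments of $Z_z$ are dominated by those of $s\mapsto sZ_z'(0)$. Sudakov–Fernique therefore gives
$$0\le F(z,c)\le\frac{\lambda_2}{2c}\le\frac{\|z\|^2}{2ec}.\tag{3}$$
Being jointly convex and locally bounded, $F$ is continuous on $L^2\times(0,\infty)$.

Let $Y(s)=Z_z(s)-cs^2/2$. For $\beta>0$ we have $e^{\beta\max Y}\le\frac\beta2\int|Y'|e^{\beta Y}$. Since $Z_z(s)$ and $Z_z'(s)$ are independent, taking expectations gives
$$Ee^{\beta\max Y}\le e^{\beta^2\lambda_0/2}\big(1+\sqrt{\beta\lambda_2/c}\,\big).\tag{4}$$

We now fix notation for the sample. Put
$$\delta_{ij}=m(X_{ij})-m_i,\qquad e_{ij}=\varepsilon_{ij}+\delta_{ij},\qquad f_b=f*\phi_b,\qquad \sigma=b\sqrt k .$$
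We index fits by $\tau_i=\sqrt k(\theta_i-m_i)$ and write $\mathbb T=[-2R,2R]$. By A4, $\Theta$ corresponds to a subset of $\mathbb T^N$ with probability tending to one. Define
$$\xi_i(y)=k^{-1/2}\sum_j\{\phi_b(y-e_{ij})-E\phi_b(y-e_{ij})\},\qquad \xi_\tau(y)=\frac1N\sum_i\xi_i(y+\tau_i/\sqrt k),$$
$$Z_i^u(t)=\int u(y)\,\xi_i(y+t/\sqrt k)\,dy\qquad(u\in L^2,\ t\in\mathbb T).$$
Let $w=\Phi''(f_b)$ and $\langle g,g'\rangle_w=\int wgg'$. The set $D=\{f_b\ge a/2\}$ is compact, has measure at most $2/a$, and contains the support of $w$. Note that $w\le1/f_b$, $|\Phi''|\le1/a$ and $|\Phi'''|\le C/a^2$.

Call a random vector $S\in\mathbb R^N$ *admissible* if
$$S_i=k^{-1/2}\sum_j\{\chi(e_{ij})-E\chi(e_{ij})\}$$
for a deterministic $\chi=\chi_n$ whose supremum norm and Lipschitz constant are $\tilde O(1)$.

Put $p=\Phi'(f_b)$, $I_n=\int wf_b'^2$ and $\tau^\circ_i=-Z_i^{p'}(0)/I_n$. The function $p'=\Phi''(f_b)f_b'$ has supremum norm and Lipschitz constant $\tilde O(1)$. Hence $-p'*\phi_b$ differs from $G(f/a)\psi$ by $\tilde O(b)$, uniformly. Likewise $I_n=\int G(f/a)\psi^2f+\tilde O(b)$. By dominated convergence, $I_n\to I$, the vector $\tau^\circ$ is admissible, and
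$$\max_iE\{\tau_i^\circ-\sqrt k(\bar\theta_i-m_i)\}^2\to0.\tag{5}$$
In particular, the $(\tau_i^\circ)^2$ are uniformly integrable and $I_n\operatorname{av}(\tau^\circ)^2\to_p1$.

**LEMMA A.** *(a) $E\max_{\mathbb T}|Z_i^u|^2=\tilde O(\|u\|^2)$, uniformly in $i$ and $u$.*

*(b) Let $q_i$ be a continuous random function on $\mathbb T$ determined by cell $i$, and put $M_i(u)=\max_{\mathbb T}(q_i+Z_i^u)-\max_{\mathbb T}q_i$. Then*
$$E\sup_{\|u\|\le r}\Big|\frac1N\sum_i\{M_i(u)-EM_i(u)\}\Big|=\tilde O(rk^{-\eta/2}).$$

*(c) Uniformly over $\tau\in\mathbb T^N$, $\|\xi_\tau\|=\tilde O_p(1)$ and $\|\xi_\tau\|_\infty=\tilde O_p(k^{1/4})$.*

PROOF. Since $f$ is bounded, $Z_i^u(t)$ and its derivative have variances at most $C\|u\|^2$ and $C\|u\|^2/\sigma^2$. The Sobolev inequality gives (a).

For (b), let $A_i$ be the operator $u\mapsto Z_i^u$ from $L^2$ to the Sobolev space $H^1(\mathbb T)$. We have $M_i(0)=0$ and $|M_i(u)-M_i(u')|\le C\|A_i(u-u')\|_{H^1}$. Symmetrize with Gaussian multipliers and condition on the data. By Sudakov–Fernique, the multiplier process is dominated by $u\mapsto CN^{-1}\langle\mathcal G,u\rangle$, where $\mathcal G$ is Gaussian in $L^2$ with covariance $\sum_iA_i^*A_i$. The quantity in (b) is therefore at most $CrN^{-1}(\sum_iE\|A_i\|_{HS}^2)^{1/2}$. Now
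$$E\|A_i\|_{HS}^2=4R\,E(\|\xi_i\|^2+\|\xi_i'\|^2/k)=\tilde O(1/b),$$
and A2 gives (b).

With $q_i=0$ we have $\sup_\tau\|\xi_\tau\|=\sup_{\|u\|\le1}N^{-1}\sum_iM_i(u)$. So (a) and (b) give the first part of (c). For the second, $\xi_\tau$ is the convolution of $\phi_{b/\sqrt2}$ with the same process formed at bandwidth $b/\sqrt2$. Apply the first part to that process and use Cauchy–Schwarz. ∎

### 4.2 Proof of Theorem 1

This subsection takes Proposition 1 as given. It is proved independently in Section 4.4.

#### 4.2.1 The Criterion

Put $\zeta_\tau=\xi_\tau+(\operatorname{av}\tau)f_b'$ and $\Delta(\tau)=I_n\operatorname{av}(\tau-\tau^\circ)^2$.

**LEMMA B.** *There are random quantities $C_n$ and $C_n(\tau')$, not depending on $\tau$, such that uniformly over $\tau,\tau'\in\mathbb T^N$,*
$$k\mathcal L(\tau)=C_n-\tfrac12\Delta(\tau)+\tfrac12\|\zeta_\tau\|_w^2+o_p(1),\tag{6}$$
$$k\int\Phi'(\tilde f_{\tau'})\tilde f_\tau=C_n(\tau')-\tfrac12\Delta(\tau)+\langle\zeta_{\tau'},\zeta_\tau\rangle_w+o_p(1).\tag{7}$$
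*On $\Theta$, $\zeta$ may be replaced by $\xi$ in both formulas.*

PROOF. Because $\sum_j\delta_{ij}=0$, Taylor expansion gives
$$\tilde f_\tau-f_b=k^{-1/2}\zeta_\tau+\frac{\operatorname{av}\tau^2}{2k}f_b''+\tilde O(k^{-1-2\eta})$$
in supremum norm. By Lemma A(c), $\tilde f_\tau-f_b$ is $\tilde O_p(k^{-1/4})$ in supremum norm and $\tilde O_p(k^{-1/2})$ in $L^2(D)$. Outside $D$, both densities are thus below $a$ with probability tending to one.

Expand $\Phi$ to second order around $f_b$ in (6). In (7), write $\tilde f_\tau=f_b+(\tilde f_\tau-f_b)$ and expand $\Phi'$ to first order in the second part. After multiplication by $k$, the remainders are $\tilde O_p(k^{-1/4})$. The second-order terms are the stated ones up to $o_p(1)$.

It remains to treat $k\int p(\tilde f_\tau-f_b)$. We have $\int pf_b'=0$ and $\int pf_b''=-I_n$. Also
$$\big|\sqrt kZ_i^p(t)-\sqrt kZ_i^p(0)-I_n\tau_i^\circ t\big|\le\frac{t^2}{2\sqrt k}\max_{\mathbb T}|Z_i^{p''}|,$$
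and $\|p''\|=\tilde O(1)$. By Lemma A(a), the term equals $I_n\operatorname{av}(\tau^\circ\tau-\tau^2/2)+o_p(1)$, apart from a part free of $\tau$. Completing the square proves (6) and (7).

The last assertion holds because $\operatorname{av}\tau=O_p(k^{-\eta})$ on $\Theta$. ∎

#### 4.2.2 The Gaussian Approximation

**LEMMA C.** *Let $S$ be admissible, let $\lambda=\lambda_n$ have a finite positive limit, and let $r=\tilde O(1)$. Let $\mathbb T'$ be $\mathbb T$ or $[-R/4,R/4]$. For $u$ vanishing outside $D$, put $z(y)=\sqrt b\,(u\sqrt{f_b})(by)$. Then, uniformly in $i$ and in $\|u\|\le r$,*
$$E\max_{t\in\mathbb T'}\{Z_i^u(t)-\tfrac\lambda2(t-S_i)^2\}=E\max_{t\in\mathbb T'}\{Z_z(t/\sigma)-\tfrac\lambda2(t-S_*)^2\}+o(1),$$
*where $S_*\sim N(0,\operatorname{Var}\chi(\varepsilon))$ is independent of $Z_z$. With $\mathbb R$ in place of $\mathbb T'$, the expectation on the right equals $F(z,\lambda\sigma^2)$.*

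PROOF. The last statement follows from stationarity, after conditioning on $S_*$.

Since $ES_i^2=ES_*^2+\tilde O(k^{-1/2})$, it suffices to compare the centred processes
$$U(t)=Z_i^u(t)-Z_i^u(0)+\lambda S_it,\qquad U_*(t)=Z_z(t/\sigma)-Z_z(0)+\lambda S_*t,$$
each with drift $-\lambda t^2/2$.

*Covariances.* Put $u_b=u*\phi_b$ and $g=(u\sqrt{f_b})*\phi_b$. Let $x=t/\sqrt k$, $x'=t'/\sqrt k$ and $\delta=\delta_{ij}$. For $y'\in D$,
$$\big|\sqrt{f(y-\delta)}-\sqrt{f_b(y')}\big|\le Ca^{-1/2}(|y-y'|+|\delta|+b).$$
Young's inequality then gives
$$\big\|u_b(\cdot-x)\sqrt{f(\cdot-\delta)}-g(\cdot-x)\big\|=\tilde O(k^{-1/2}).$$
As $g(y)=b^{-1/2}(z*\phi)(y/b)$, it follows that
$$Eu_b(e_{ij}-x)u_b(e_{ij}-x')=EZ_z(t/\sigma)Z_z(t'/\sigma)+\tilde O(k^{-1/2}).$$
Next let $h=1$ or $h=\chi$. The function $hf(\cdot-\delta)$ has Lipschitz constant $\tilde O(1)$, and $\int|u_b|=\tilde O(1)$. A change of variables gives
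$$Eh(e_{ij})\{u_b(e_{ij}-x)-u_b(e_{ij})\}=\tilde O(k^{-1/2}).$$
Hence the covariances of $U$ and $U_*$ differ by $\tilde O(k^{-1/2})$, uniformly on $\mathbb T^2$.

*Maxima.* Both processes have derivatives of variance $\tilde O(1)$. Restricting them to a grid of mesh $k^{-1/20}$ therefore changes the expected maxima by $\tilde O(k^{-1/40})$.

On the grid, replace $\max_ly_l$ by $\beta^{-1}\log\sum_le^{\beta y_l}$ with $\beta=k^{1/20}$. This costs $\tilde O(1/\beta)$. The absolute values of the second and third partial derivatives of this function sum to at most $C\beta$ and $C\beta^2$, respectively (Chernozhukov, Chetverikov and Kato, 2013).

The process $U$ is a sum of $k$ independent centred terms $U_j$. Since $\|u_b\|_\infty\le Crb^{-1/2}$, we have $\max|U_j|=\tilde O(k^{-1/4})$. As in Lemma A(a), $E\max|U_j|^2=\tilde O(1/k)$. Lindeberg replacement of the $U_j$ by Gaussian vectors with the same covariances thus costs $\tilde O(\beta^2k^{-1/4})$. Gaussian interpolation to the covariance of $U_*$ costs $\tilde O(\beta k^{-1/2})$. All these errors tend to zero. ∎

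The next inequality limits the size of the ripple that a fit can create in terms of its distance from a linear statistic.

**LEMMA D.** *For $S$ and $\lambda$ as in Lemma C, uniformly over $\tau\in\mathbb T^N$,*
$$\|\xi_\tau\|_w^2\le\lambda\operatorname{av}(\tau-S)^2+2V(\lambda\sigma^2)+o_p(1).$$

PROOF. Take $u=w\xi_\tau$, and let $z$ be as in Lemma C. Since $wf_b\le1$, we have $\|z\|^2\le\|\xi_\tau\|_w^2$. Also $\|\xi_\tau\|_w^2=N^{-1}\sum_iZ_i^u(\tau_i)$. With $q_i(t)=-\lambda(t-S_i)^2/2$, this yields
$$\tfrac12\|\xi_\tau\|_w^2-\tfrac\lambda2\operatorname{av}(\tau-S)^2\le\frac1N\sum_i\max_{\mathbb T}(q_i+Z_i^u)-\tfrac12\|z\|^2 .$$
By Lemma A(c), all these $u$ lie in a ball of deterministic radius $\tilde O(1)$, with probability tending to one. Uniformly on that ball, the average on the right may be replaced by its expectation. This follows from Lemma A(b) and from Chebyshev's inequality for the variables $\max q_i$, whose variances are $\tilde O(1)$. Lemma C then bounds the right side by
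$$F(z,\lambda\sigma^2)-\|z\|^2/2+o_p(1)\le V(\lambda\sigma^2)+o_p(1).\qquad∎$$

#### 4.2.3 The Value of the Maximum

Put $c_n=I_n\sigma^2$, so that $c_n\to c$, and let $\hat\tau$ correspond to $\hat\theta$.

**LEMMA E.** $\|\xi_{\hat\tau}\|_w^2-\Delta(\hat\tau)\ge2V(c_n)-o_p(1)$.

PROOF. Fix $\epsilon>0$. For large $k$ we can choose $z$ with
$$F(z,c_n)-\|z\|^2/2\ge V(c_n)-\epsilon,$$
such that $\|z\|^2$ and the diameter of the support are $o(R)$. For $c>0$, a fixed compactly supported $z$ will do, by continuity of $F$. For $c=0$, use Proposition 1(iii) and A3. Translating $z$ does not change the law of $Z_z$, so we take its support to contain the origin.

Choose $y_0$ with $f(y_0)>0$, and put
$$u(y)=b^{-1/2}z((y-y_0)/b)\big/\sqrt{f_b(y)}.$$
On the support of $u$ we eventually have $w=1/f_b$. Hence $\int u^2/w=\|z\|^2$. Also $\int|u|=\tilde O(b^{1/2})$.

Let $\tau_i^*$ maximize $Z_i^u(t)-I_n(t-\tau_i^\circ)^2/2$ over $|t|\le R/4$, and let $H_i$ be the maximum. The inequality $\frac12\|\zeta\|_w^2\ge\int u\zeta-\frac12\int u^2/w$ and (6) give
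$$k\mathcal L(\tau^*)\ge C_n+\operatorname{av}H-\|z\|^2/2-o_p(1).$$
The $H_i$ are independent with variances $\tilde O(1)$. By Lemma C,
$$\operatorname{av}H=E\max_{|t|\le R/4}\Gamma(t)+o_p(1),\qquad \Gamma(t)=Z_z(t/\sigma)-I_n(t-S_*)^2/2 .$$

We next remove the restriction on $t$. Let $\Gamma^*$ be the maximum over $\mathbb R$ with $I_n/4$ in place of $I_n/2$, and put $\Lambda=\Gamma^*-\Gamma(0)\ge0$. By (4) and stationarity, $E\Lambda^2=o(R^2)$. The loss from the restriction is at most
$$(\Lambda-I_nR^2/256)_++\Lambda1\{|S_*|>R/8\},$$
which has expectation $o(1)$. Thus $k\mathcal L(\tau^*)\ge C_n+V(c_n)-\epsilon-o_p(1)$.

Finally, add a common constant to $\tau^*$ so that its average agrees with the pilot's. By A4, the resulting fit lies in $\Theta$ with probability tending to one, and $\mathcal L$ is unchanged. The same lower bound therefore holds for $k\mathcal L(\hat\tau)$. Apply (6) and let $\epsilon\to0$. ∎

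#### 4.2.4 Conclusion

We differentiate the limiting value by the standard convexity argument of statistical mechanics (Griffiths' lemma). Fix $\kappa>0$ and apply Lemma D with $S=\tau^\circ$ and $\lambda=\kappa I_n$. Together with Lemma E, this gives
$$(\kappa-1)\Delta(\hat\tau)\ge2V(c_n)-2V(\kappa c_n)-o_p(1).\tag{8}$$

If $c>0$, let $\kappa$ tend to one from either side. We obtain
$$-2cV'(c+)-o_p(1)\le\Delta(\hat\tau)\le-2cV'(c-)+o_p(1).$$
If $c=0$, Proposition 1(iii) shows that the right side of (8) is $\log\kappa-o_p(1)$. Hence $\Delta(\hat\tau)\to_p1$.

In all cases $\Delta(\hat\tau)=O_p(1)$, so (5) gives $\mathcal D(\hat\theta)=\Delta(\hat\tau)+o_p(1)$. With Proposition 1, this proves the assertions about $\mathcal D$.

Now fix a real $x$ and apply Lemma D with $S=(1+x)\tau^\circ$ and $\lambda=I_n$. Comparison with Lemma E gives
$$2xI_n\operatorname{av}\{(\hat\tau-\tau^\circ)\tau^\circ\}\le x^2+o_p(1).$$
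Since $x$ may be arbitrarily small and of either sign, $\operatorname{av}\{(\hat\tau-\tau^\circ)\tau^\circ\}\to_p0$. Therefore $I_n\operatorname{av}\hat\tau^2=1+\Delta(\hat\tau)+o_p(1)$. By A2, $\mathcal R(\hat\theta)=I\operatorname{av}\hat\tau^2+o(1)$, and the proof is complete. ∎

### 4.3 Proof of Theorem 2

Take $\lambda=I/c$. Then $\lambda\sigma^2\to1$, so $V(\lambda\sigma^2)=0$ eventually.

Suppose that $\theta^{(s)}$ satisfies A5 for some $\chi$, as $\theta^{(0)}$ does. Approximate $\chi$ in $L^2(f)$ by bounded Lipschitz functions and apply Lemma D. This shows that $\|\xi_{\tau^{(s)}}\|_w=o_p(1)$. Lemma D with $S=\tau^\circ$ also gives $\|\xi_\tau\|_w^2\le C\Delta(\tau)+o_p(1)$, uniformly in $\tau$.

By (7), the objective in (1), divided by $N$ and with a term free of $\tau$ removed, is
$$-\tfrac12\Delta(\tau)+o_p(1)\{1+\Delta(\tau)\},$$
uniformly on $\Theta$.

Truncate $\tau^\circ$ at $\pm R/4$ and recentre it to have the pilot's average. By uniform integrability and A4, this produces a point of $\Theta$ at which $\Delta=o_p(1)$. Hence $\Delta(\tau^{(s+1)})=o_p(1)$. By (5), $\theta^{(s+1)}$ is efficient and satisfies A5 with $\chi=\psi/I$. Induction proves the theorem. ∎

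### 4.4 Proof of Proposition 1

Each $F(z,\cdot)$ is convex and nonincreasing, and hence so is $V$. By (2), Jensen's inequality and (4) with $\beta=1$,
$$F(z,c)-\|z\|^2/2\le\log\big(1+\sqrt{\lambda_2/c}\,\big)-\lambda_2/2,\tag{9}$$
so $V$ is finite. Part (i) follows from (3).

#### 4.4.1 Below the Threshold

Evaluate the process at $s_0=Z_z'(0)/c$. We have
$$E\{Z_z(s)\mid Z_z'(0)\}=\frac{Z_z'(0)}{\lambda_2}\int\omega\sin(\omega s)\,d\mu .$$
The inequality $x\sin x\ge x^2-x^4/6$ then gives
$$F(z,c)\ge\frac{\lambda_2}{2c}-\frac{\lambda_2\lambda_4}{2c^3}.$$
If $c<1/e$, we can arrange that $\lambda_2>c\|z\|^2$ by concentrating $\hat z$ near $\pm1$. A small multiple of this $z$ shows that $V(c)>0$. By convexity, $V'(c+)\le-V(c)/(1/e-c)<0$. This proves (ii).

#### 4.4.2 The Lower Bound in (iii)

Write $\ell=\log(1/c)$. Let $g$ be smooth, even, log-concave and compactly supported, scaled so that $\|g\|=\|g'\|=1$. Put $X(r)=\int g(y-r)\,dW(y)$. Its correlation function $\varrho=g*g$ is log-concave, with $\varrho''(0)=-1$. It decreases strictly on some interval $[0,r_0]$ and vanishes beyond it.

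Fix $\epsilon\in(0,1)$ and define
$$\omega_0=\ell^{-1/2},\qquad L=(1-\epsilon)\omega_0/\sqrt c,\qquad \nu^2=2\log(L/\sqrt{2\pi}),$$
$$z(y)=A_0\sqrt{\omega_0}\,g(\omega_0y),\qquad A_0^2=\nu^2/(1-\omega_0^2).$$
Then $\|z\|^2=A_0^2=\nu^2+1+o(1)$. The squared norm and the support diameter are $O(\ell)$, as required.

Put $r=\omega_0s$. Using $e^{-x}\ge1-x$ in the spectral representation, we get, for small $c$,
$$\tfrac12E\{Z_z(s)-Z_z(0)\}^2\ge A_0^2\big[1-\varrho(r)-\omega_0^2\{1+\varrho''(r)\}\big]\ge\nu^2\{1-\varrho((1-\epsilon)r)\}.$$
The last inequality is immediate for $|r|\ge r_0$. For $|r|\le r_0$, it holds because $\varrho((1-\epsilon)r)-\varrho(r)\ge c_\epsilon r^2$ for some $c_\epsilon>0$, while $1+\varrho''(r)\le Cr^2$. By Sudakov–Fernique,
$$F(z,c)\ge EM,\qquad M=\max_r\{\nu X(r)-r^2/(2L^2)\}.$$

Place intervals of length $h$ in $[-KL,KL]$, separated by gaps of length $r_0$. The restrictions of $X$ to these intervals are independent. Fix $x$, and consider on each interval the probability that $\nu X(r)-r^2/(2L^2)$ exceeds $\nu^2+x$. By Pickands' theorem and a Riemann sum, these probabilities add up to at least
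$$\frac h{h+r_0}\,e^{-x}\int_{-K}^K\phi-o(1).$$
Letting $h,K\to\infty$ gives $\limsup P(M\le\nu^2+x)\le\exp(-e^{-x})$.

The same argument with $h=K=1$ gives $P(M\le\nu^2-x)\le\exp(-e^{x/2}/C)$ for $1\le x\le\nu^2/2$. Since $M\ge\nu X(0)$, Cauchy–Schwarz shows that the event $M<\nu^2/2$ contributes $o(1)$ to $E(M-\nu^2)_-$. The negative part of $M-\nu^2$ is thus uniformly integrable. The Gumbel law has mean $\gamma$, so $EM\ge\nu^2+\gamma-o(1)$. Consequently
$$F(z,c)-\|z\|^2/2\ge\tfrac12\ell-\tfrac12\log\ell+\gamma-\tfrac12\log(2\pi e)+\log(1-\epsilon)-o(1).\tag{10}$$

#### 4.4.3 The Upper Bound in (iii)

Let $z$ attain $V(c)$ within $o(1)$, and write $A^2=\lambda_0$. Comparing (9) with (10) gives $1/(C\ell)\le\lambda_2\le C\log\ell$. For $\beta\in[1/2,2]$, comparing (4) with (10) then gives
$$(\beta-1)(A^2-\ell/\beta)\ge-C\log\ell .$$
Taking $\beta=1\pm\sqrt{\log\ell/\ell}$ shows that $A^2=\ell+O(\sqrt{\ell\log\ell})$.

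After rescaling time, $F(z,c)=E\max Y$, where
$$Y(r)=AX(r)-r^2/(2L^2),\qquad L^2=\lambda_2/(A^2c).$$
Here $X$ is stationary with $EX^2=EX'^2=1$, and its correlation $\varrho$ is otherwise unrestricted. Put
$$\nu^2=2\log(L/\sqrt{2\pi})=\ell+\log\lambda_2-\log(2\pi A^2)=\ell+O(\log\ell).$$
We shall prove that
$$E\max Y\le A\nu+\gamma+o(1).\tag{11}$$
This suffices. Indeed, (2) and (11) give
$$F(z,c)-\|z\|^2/2\le A\nu-A^2/2-\lambda_2/2+\gamma+o(1)\le\nu^2/2-\lambda_2/2+\gamma+o(1),$$
and $\log\lambda_2-\lambda_2\le-1$. The result matches (10).

A union bound would give (11) only with $1$ in place of $\gamma$. To get the right constant we must show that negative correlations do not help. The idea is that two high points cannot be appreciably negatively correlated, in the spirit of the positivity principle for spin glasses (Talagrand, 2011).

*Step 1: high points.* We may assume that $E\max Y\ge A\nu$. Put $t=\ell^{-3/4}$ and $\epsilon=\ell^{-1/3}$, so that $A\nu=\ell+o(\epsilon\ell)$. Write $X=\sqrt{1-t}\,X_1+\sqrt t\,X_2$ with independent copies $X_1,X_2$ of $X$. Define
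$$Y_1(r)=A\sqrt{1-t}\,X_1(r)-r^2/(2L^2),$$
$$J=[-\lceil L\ell\rceil,\lceil L\ell\rceil),\qquad\mathcal S=\{r\in J:Y_1(r)\ge(1-\epsilon)\ell\}.$$
Each of the following fails with probability smaller than any power of $1/\ell$:

(a) $\max Y\ge(1-\epsilon/2)\ell$;

(b) $Y<0$ outside $J$;

(c) $\sup_J|X_2|\le2\sqrt\ell$;

(d) $\varrho(r-r')>-4\epsilon$ for all $r,r'\in\mathcal S$.

Assertion (a) is Borell's inequality. For the others, the Sobolev inequality shows that $E\sup|X|\le C$ on a unit interval. Applying Borell's inequality on each unit interval and summing gives (b) and (c), because $L=e^{\ell/2+O(\log\ell)}$.

For (d), fix two unit intervals and consider the pairs $(r,r')$ in them with $\varrho(r-r')\le-4\epsilon$. On this set $X_1(r)+X_1(r')$ has variance at most $2(1-4\epsilon)$. The probability that its supremum reaches $2(1-\epsilon)\ell/A$ is therefore at most $\exp\{-\ell(1+2\epsilon+o(\epsilon))\}$. There are $e^{\ell+O(\log\ell)}$ pairs of intervals, which proves (d).

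On (a)–(c) the maximum of $Y$ is attained in $\mathcal S$, since $2A\sqrt{t\ell}=o(\epsilon\ell)$.

*Step 2: decoupling.* On each interval $[j,j+1)\subset J$, let $\tilde X$ be a fresh independent copy of $X$ plus an independent $N(0,4\epsilon)$ constant. Put $\tilde Y=Y_1+A\sqrt t\,\tilde X$.

On the event (d), the increments of $\tilde X$ dominate those of $X_2$ on $\mathcal S$. Apply Sudakov–Fernique conditionally on $X_1$, on the event that (d) holds and $\mathcal S$ is nonempty. All the suprema involved have second moments $O(\ell^2)$, so the exceptional events contribute $o(1)$. Hence
$$E\max Y\le E\sup_J\tilde Y+o(1).\tag{12}$$

*Step 3: the Gumbel bound.* Put $y=A\nu+x$ and $p_j=P(\sup_{[j,j+1)}\tilde Y>y\mid X_1)$. On each unit interval, the centred part of $\tilde Y$ is stationary. Its variance is $\tilde A^2=A^2(1+4\epsilon t)$ and the variance of its derivative is $A^2$.

Bound $Ep_j$ by $P(\tilde Y(j)>y)$ plus the expected number of upcrossings. By Rice's formula, the upcrossing terms sum to at most
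$$\frac{1+o(1)}{2\pi}\int\exp\Big\{-\frac{(y+r^2/2L^2)^2}{2\tilde A^2}\Big\}dr\le(1+o(1))\frac L{\sqrt{2\pi}}\frac{\tilde A}{\sqrt y}\,e^{-y^2/(2\tilde A^2)} .$$
By the normal tail bound, the endpoint terms sum to $O(\ell^{-1/2})Le^{-y^2/(2\tilde A^2)}$. Now $\epsilon t\ell\to0$, $A/\nu\to1$ and $L/\sqrt{2\pi}=e^{\nu^2/2}$. For each fixed $K$ we therefore have, uniformly in $x\ge-K$,
$$\sum_jEp_j\le(1+o(1))e^{-x(1+o(1))}.\tag{13}$$

Apply (4) to $Y_1$ with $\beta=\nu/A$. Markov's inequality gives
$$P(\max Y_1>A\nu-t\ell/4)\le\exp\{-t\ell/4+o(t\ell)\}\to0 .$$
Off this event, and for fixed $x$, another use of Markov's inequality gives
$$\max_jp_j\le\frac{CA\sqrt t}{t\ell/4+x}=O(\ell^{-1/8}).$$
Given $X_1$, the intervals are independent. Jensen's inequality and (13) thus yield
$$P\big(\sup_J\tilde Y\le y\big)=E\prod_j(1-p_j)\ge E\,e^{-(1+o(1))\sum_jp_j}-o(1)\ge\exp(-e^{-x})-o(1).$$

Integrate the tail probability over $x\ge-K$, using (13) for domination, and then let $K\to\infty$. This gives $E\sup_J\tilde Y\le A\nu+\gamma+o(1)$. With (12) it proves (11), and the proposition follows. ∎

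## References

Adler, R.J., and J.E. Taylor (2007). *Random Fields and Geometry*. Springer.

Azaïs, J.-M., and M. Wschebor (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Balanov, A., W. Huleihel, and T. Bendory (2024). Einstein from noise: statistical analysis. Preprint.

Bickel, P.J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Chen, Y., Q. Wang, and W. Yao (2015). Adaptive estimation for varying coefficient models. *Journal of Multivariate Analysis* 137, 17–31.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2786–2819.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 2613–2626.

Eggermont, P.P.B., and V.N. LaRiccia (1995). Maximum smoothed likelihood density estimation for inverse problems. *Annals of Statistics* 23, 199–220.

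Fan, J., T. Hu, Q. Wu, and D.-X. Zhou (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis* 41, 164–189.

Leadbetter, M.R., G. Lindgren, and H. Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Learned-Miller, E.G. (2006). Data driven image models through continuous joint alignment. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 28, 236–250.

Levine, M., D.R. Hunter, and D. Chauveau (2011). Maximum smoothed likelihood for multivariate mixtures. *Biometrika* 98, 403–416.

Linton, O.B., and Z. Xiao (2001). A nonparametric regression estimator that adapts to error distribution of unknown form. SFB 373 Discussion Paper 2001,33.

Neyman, J., and E.L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Staniswalis, J.G. (1989). The kernel estimate of a regression function in likelihood-based models. *Journal of the American Statistical Association* 84, 276–283.

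Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3, 267–284.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume II. Springer.

Wolsztynski, E., E. Thierry, and L. Pronzato (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing* 85, 937–949.

Young, E.H., R.D. Shah, and R.J. Samworth (2026). Outrigger local polynomial regression. arXiv:2603.11282.

Yuan, A., and J.G. De Gooijer (2007). Semiparametric regression with kernel error model. *Scandinavian Journal of Statistics* 34, 841–869.
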